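# Exact local minimization for least quantile regression in polynomial time, for almost all responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least Quantile of Squares (LQS) regression, which includes Least Median of Squares, is NP-hard. In practice a good initial fit is refined by local search. We show that this refinement can be completed exactly with at most $n$ Chebyshev fits, where $n$ is the sample size. For any dataset, dimension, quantile, polyhedral constraints and starting point, our algorithm returns an exact stationary point that is no worse than the start. For every design and Lebesgue-almost every response vector, this point is a local minimizer. On rational data the running time is polynomial in the input length. The algorithm extends to convex problems with one equally weighted sample chance constraint.

Three lower bounds accompany this result. (a) Sequential linear optimization, with a particular admissible subgradient rule and zero tolerance, takes exponentially many iterations on an open set of responses. (b) With binary responses, finding any local minimizer is NP-hard, even for designs in general position. (c) Refining a given subsample until no single exchange improves it is PLS-complete, even if the responses are slightly perturbed.

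## 1. Introduction

We observe pairs $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^p$, $i\in[n]=\{1,\dots,n\}$, and wish to fit the model $\mathbf y=\mathbf X\beta+\varepsilon$ when some of the pairs may be outliers. Write $r_i(\beta)=y_i-\mathbf x_i'\beta$, and let $f_q(\beta)$ be the $q$th smallest of $|r_1(\beta)|,\dots,|r_n(\beta)|$. The Least Quantile of Squares (LQS) problem is

$$
\text{minimize } f_q(\beta)\quad\text{subject to}\quad \beta\in\mathcal P=\{\beta:\mathbf A\beta\le\mathbf b\}.\tag{1.1}
$$

We assume $\mathcal P\neq\emptyset$, and write $k=n-q$ for the number of trimmed observations. With $\mathcal P=\mathbb R^p$ and $q\approx n/2$, this is the Least Median of Squares estimator of Rousseeuw (1984), whose limiting breakdown point is 50%. The design is *in general position* if any $p$ of its rows are linearly independent.

### Related work

Problem (1.1) is NP-hard [Bernholt (2005)]. Exact geometric algorithms take time of order roughly $n^p$ or more [Stromberg (1993); Erickson, Har-Peled and Mount (2006)]. Large problems are therefore handled by refining trial fits, as in Hawkins (1993).

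Bertsimas and Mazumder (2014) combine mixed integer optimization with a local method, sequential linear optimization, which they use to polish a good initial fit. They prove that a measure of stationarity decreases at the rate $O(1/K)$ over $K$ iterations. This rate does not give an exact stationary point in polynomial time. Moreover, a stationary point need not be a local minimizer (Remark 1).

Krivulin (1992) counted the local minimizers for nondegenerate data, and Clarkson (1993) bounded their number in hyperplane arrangements. For nondegenerate data, known techniques produce *some* local minimizer efficiently. One can restore violated constraints greedily, using a lemma of Matoušek (1995). One can also fit random subsamples until exactly $k$ observations are left outside the fit [see Gärtner and Welzl (2001); Cannon (2017)].

Neither technique guarantees a result as good as a given initial fit. That guarantee matters, because with a fixed fraction of outliers all but an exponentially small fraction of the local minimizers retain an outlier (Theorem 4.1).

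### Related approaches in quantile optimization

The same local problem appears as order-value optimization [Andreani, Dunder and Martínez (2003)], value-at-risk minimization and chance-constrained optimization. Difference-of-convex methods are a standard tool, with convergence results and local rates; see Pang, Razaviyayn and Alvarado (2017), Li, Jiang and Jiang (2026) and Nguyen (2026). We know of no earlier polynomial bound for reaching an exact local minimizer, or an exact stationary point, that is no worse than a given start.

Such bounds are unavailable for many nonconvex problems. For a quadratic function on a polytope, finding a local minimizer is NP-hard [Ahmadi and Zhang (2022)]. Even finding a Karush–Kuhn–Tucker point is CLS-complete [Fearnley et al. (2024)].

### What this paper is about

We determine the complexity of the local refinement step for LQS. We make no claim of global optimality.

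Our algorithm does not follow a descent path. It maintains an incumbent fit and a growing set of observations that every later fit must cover. Each observation is tested at most once. A test either adds the observation to this set, or shows that no later fit covering it can beat the incumbent. The procedure resembles one dive, with probing, in a branch-and-bound tree. The main point is that this particular dive must end at a stationary point.

### Contributions

1. For any data and any start, at most $n$ Chebyshev fits give an exact stationary point of (1.1) that is no worse than the start. For every $\mathbf X$ and $\mathcal P$ and almost every $\mathbf y$, it is a local minimizer (Theorem 3.2).

2. The same bound holds for convex problems in which at least $q$ of $n$ constraints must be satisfied, provided the convex subproblems attain their minima. Local minimality holds under a no-ties condition (Theorem 3.1).

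3. Sequential linear optimization, with a specified subgradient rule and zero tolerance, can take $2^{p-1}-1$ iterations when $n=4p+1$ (Theorem 5.1).

4. The exceptional set of responses cannot be removed unless P = NP (Theorem 5.2). Local minimality cannot be strengthened to optimality under single exchanges unless every PLS problem is solvable in polynomial time (Theorem 5.3).

### Structure of the paper

Section 2 defines stationarity and ties. Section 3 presents the algorithm and its analysis. Section 4 explains the statistical role of the starting point. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Chebyshev fits, stationary points and ties

For $S\subseteq[n]$, let

$$
t_S=\min_{\beta\in\mathcal P}\ \max_{i\in S}|r_i(\beta)|,
$$

where the maximum over the empty set is zero. Let $\beta_S$ be the minimizer of least Euclidean norm. We call $(\beta_S,t_S)$ the *Chebyshev fit* to $S$. It is obtained from one linear optimization problem, followed by a convex quadratic problem if the minimizer is not unique. For rational data both can be solved exactly in polynomial time [Kozlov, Tarasov and Khachiyan (1980)].

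We next recall sequential linear optimization, which is Algorithm 1 of Bertsimas and Mazumder (2014). Let $H(\beta)$ be the sum of the $k+1$ largest absolute residuals, so that

$$
H(\beta)=\max\Big\{\sum_i\omega_i|r_i(\beta)|:\ \omega\in[0,1]^n,\ \sum_i\omega_i=k+1\Big\}.\tag{2.1}
$$

At the current point $\bar\beta$, select a set $O$ of $k$ largest absolute residuals. If residuals are tied, this selection is a choice of subgradient. The next iterate minimizes over $\mathcal P$ the convex function

$$
Q_O(\beta)=H(\beta)-\sum_{i\in O}\operatorname{sgn}(r_i(\bar\beta))\,r_i(\beta).\tag{2.2}
$$

Following those authors, we call $\bar\beta$ *stationary* if it minimizes $Q_O$ for some such $O$.

**Remark 1.** A stationary point need not be a local minimizer. Fit a line with an intercept to the points $(x,y)=(0,1),(-1,-1),(1,1)$, with $q=2$. At $\bar\beta=0$ take $O=\{3\}$. Then (2.1) gives $Q_O\ge r_1-r_2/2-r_3/2\equiv1=Q_O(0)$. Yet a small increase in the intercept lowers $f_2$.

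**Definition 1.** A point $\hat\beta\in\mathcal P$ is a *concentration point* if there is a set $I$ of size $q$ such that $\hat\beta$ minimizes $\max_{i\in I}|r_i(\beta)|$ over $\mathcal P$ and

$$
|r_i(\hat\beta)|\le|r_j(\hat\beta)|\qquad\text{for all } i\in I,\ j\notin I.\tag{2.3}
$$

The name refers to the concentration steps of Rousseeuw and Van Driessen (2006), with Chebyshev fits in place of least squares.

**Definition 2.** The data are *tie-free* if $|r_u(\beta_S)|\ne t_S$ for every $S\subseteq[n]$ and every $u\notin S$.

Thus no observation lies exactly on the boundary of a fit that was computed without it.

**Proposition 2.1.**

(a) *Every concentration point is stationary.*

(b) *If the inequalities (2.3) are strict, the concentration point is a local minimizer of (1.1).*

(c) *For every $\mathbf X$ and $\mathcal P$, the data are tie-free for Lebesgue-almost every $\mathbf y$.*

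*Proof.* Part (a). Take $O=[n]\setminus I$. For every $\beta\in\mathcal P$,

$$
Q_O(\beta)\ge H(\beta)-\sum_{i\in O}|r_i(\beta)|\ge\max_{i\in I}|r_i(\beta)|\ge t_I=f_q(\hat\beta)=Q_O(\hat\beta).
$$

Part (b). Near $\hat\beta$, the set $I$ still indexes the $q$ smallest absolute residuals. Hence $f_q(\beta)=\max_{i\in I}|r_i(\beta)|\ge t_I$ for all nearby $\beta\in\mathcal P$.

Part (c). Fix $S$ and $u\notin S$. The pair $(\beta_S,t_S)$ is a semialgebraic, hence measurable, function of $(y_i)_{i\in S}$. Given these responses, at most two values of $y_u$ produce a tie. Apply Fubini's theorem and take the finite union over $(S,u)$. ∎

## 3. A local method that solves at most $n$ convex problems

The argument uses only convexity, so we present it for a more general problem. Let $\Theta\subseteq\mathbb R^d$ be closed and convex. Let $c,g_1,\dots,g_n$ be continuous convex functions on $\Theta$, and let $1\le q\le n$. Put $N(\theta)=\{i:g_i(\theta)\le0\}$ and consider

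$$
\text{minimize } c(\theta)\quad\text{subject to}\quad\theta\in\Theta,\quad|N(\theta)|\ge q.\tag{3.1}
$$

Let $\Theta_S=\{\theta\in\Theta:S\subseteq N(\theta)\}$. We assume that $c$ attains its minimum on every nonempty $\Theta_S$, and let $\theta_S$ be the minimizer of least norm. Problem (3.1) is *tie-free* if $g_u(\theta_S)\neq0$ whenever $\Theta_S\ne\emptyset$ and $u\notin S$. We abbreviate $S\cup\{u\}$ to $S+u$.

LQS is the special case

$$
\theta=(\beta,t),\qquad\Theta=\mathcal P\times[0,\infty),\qquad c(\theta)=t,\qquad g_i(\theta)=|r_i(\beta)|-t.\tag{3.2}
$$

Here $\theta_S=(\beta_S,t_S)$, and the two meanings of tie-free agree.

### 3.1. Main description of the algorithm

The algorithm keeps a feasible incumbent $\theta$, a set $C$ of committed indices, and a set $R$ of indices that were tested but not committed.

> **Algorithm 1.** Input: a feasible point $\theta^0$ of (3.1).
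>
> 1. Set $\theta=\theta^0$ and $C=R=\emptyset$.
> 2. If $N(\theta)\subseteq C\cup R$, return $\theta$. Otherwise choose any $u\in N(\theta)\setminus(C\cup R)$ and compute $\theta_{C+u}$.
> 3. If $|N(\theta_{C+u})|<q$, add $u$ to $C$. Otherwise replace $\theta$ by $\theta_{C+u}$ and add $u$ to $R$.
> 4. Go to step 2.

Note that $u$ is committed exactly when its test gives an *infeasible* point. The analysis rests on this choice.

### 3.2. Convergence analysis of Algorithm 1

Write $\theta\prec\eta$ if $(c(\theta),\|\theta\|)$ is lexicographically smaller than $(c(\eta),\|\eta\|)$. Write $\theta\preceq\eta$ if $\theta\prec\eta$ or $\theta=\eta$. This is a partial order, and $\theta_S$ is the least element of $\Theta_S$.

We use the standard fact that a slack constraint can be deleted:

$$
g_u(\theta_{S+u})<0\quad\Longrightarrow\quad\theta_S=\theta_{S+u}.\tag{3.3}
$$

Indeed, otherwise $\theta_S\prec\theta_{S+u}$. By convexity of $c$ and of the norm, every interior point of the segment joining these two points precedes $\theta_{S+u}$. Those close to $\theta_{S+u}$ lie in $\Theta_{S+u}$, which is a contradiction.

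**Theorem 3.1.** *Algorithm 1 computes at most $n$ points $\theta_S$. It returns a feasible point $\hat\theta$ of (3.1) with $c(\hat\theta)\le c(\theta^0)$, and at least one of the following holds.*

(a) *The point $\hat\theta$ minimizes $c$ over all of $\Theta$.*

(b) *There is a set $I$ of size $q$ such that $\hat\theta=\theta_I$ and $g_j(\hat\theta)\ge0$ for all $j\notin I$.*

*If the problem is tie-free, the inequalities in (b) are strict, and in either case $\hat\theta$ is a local minimizer of (3.1).*

*Proof.* We claim that the following statements hold whenever step 2 begins.

(i) $C\subseteq N(\theta)$, $|N(\theta)|\ge q$ and $\theta\preceq\theta^0$.

(ii) Either $C=\emptyset$ or $|N(\theta_C)|<q$. In particular, $|C|<q$.

(iii) For every $v\in R$ and every $\eta\in\Theta_{C+v}$, we have $\theta\preceq\eta$.

They hold initially. Suppose they hold when $u$ is chosen. Then $\theta\in\Theta_{C+u}$, so $\theta_{C+u}$ exists and $\theta_{C+u}\preceq\theta$.

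If $u$ is added to $C$, then (i) persists because $u\in N(\theta)$. Statement (ii) is the outcome of the test. Statement (iii) persists because each set $\Theta_{C+v}$ can only shrink.

If $u$ is added to $R$, then the new incumbent $\theta_{C+u}$ satisfies (i), and (ii) is unaffected. Statement (iii) holds for the earlier members of $R$ by transitivity, and for $v=u$ by the definition of $\theta_{C+u}$. This proves the claim.

Each iteration adds a new index to $C\cup R$, so there are at most $n$ iterations. At termination, put $D=N(\hat\theta)\setminus C$. This set is contained in $R$, and it is nonempty by (i) and (ii). For $u\in D$ we have $\hat\theta\in\Theta_{C+u}$. Hence (iii) gives

$$
\hat\theta=\theta_{C+u}\qquad\text{for every }u\in D.\tag{3.4}
$$

Suppose first that $g_u(\hat\theta)<0$ for some $u\in D$. By (3.3) and (3.4), $\hat\theta=\theta_C$. Thus $|N(\theta_C)|\ge q$, and (ii) forces $C=\emptyset$. So $\hat\theta=\theta_\emptyset$, which is (a).

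Otherwise $g_u(\hat\theta)=0$ for all $u\in D$. Since $|C|<q\le|C\cup D|$, we can choose $I$ of size $q$ with $C\subsetneq I\subseteq C\cup D$. For $u\in I\setminus C$ we have $\hat\theta\in\Theta_I\subseteq\Theta_{C+u}$, so (3.4) gives $\hat\theta=\theta_I$. An index $j\notin I$ either belongs to $D$, where $g_j(\hat\theta)=0$, or lies outside $N(\hat\theta)$, where $g_j(\hat\theta)>0$. This is (b).

In case (a), $\hat\theta$ is a global minimizer. In case (b), tie-freeness gives $g_j(\theta_I)>0$ for all $j\notin I$. Every feasible point $\eta$ near $\hat\theta$ then has $N(\eta)\subseteq I$, and hence $N(\eta)=I$. So $\eta\in\Theta_I$ and $c(\eta)\ge c(\hat\theta)$. ∎

### 3.3. The LQS problem

**Theorem 3.2.** *Let $\mathbf y,\mathbf X,q,\mathcal P$ and $\beta^0\in\mathcal P$ be arbitrary. Apply Algorithm 1 to (3.2), starting from $(\beta^0,f_q(\beta^0))$.*

(a) *After at most $n$ Chebyshev fits it returns a concentration point $\hat\beta$, and hence a stationary point, with $f_q(\hat\beta)\le f_q(\beta^0)$.*

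(b) *If the data are tie-free, then $\hat\beta$ is a local minimizer of (1.1). For given $\mathbf X$ and $\mathcal P$, this holds for almost every $\mathbf y$, simultaneously for all $q$ and $\beta^0$.*

(c) *On rational input, the running time is polynomial in the input length.*

*Proof.* Let $(\hat\beta,\hat t)$ be the output. Feasibility gives $f_q(\hat\beta)\le\hat t\le f_q(\beta^0)$.

In case (a) of Theorem 3.1, $\hat t=0$, so $q$ residuals vanish. Then $\hat\beta$ is both a concentration point and a global minimizer.

In case (b), $(\hat\beta,\hat t)$ is the Chebyshev fit to $I$, and $|r_j(\hat\beta)|\ge\hat t$ for $j\notin I$. This gives (2.3), with strict inequalities for tie-free data. Parts (a) and (b) now follow from Proposition 2.1.

Each fit is computed from a subset of the original data, so the sizes of the numbers do not accumulate over the iterations. This proves (c). ∎

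Part (b) has a finite-precision counterpart, in which the running time depends only logarithmically on the size of the perturbation.

**Corollary 1.** *Take any rational input and $\delta=2^{-L}$. Add to the responses independent random variables, each uniform on $\{\delta/M,2\delta/M,\dots,\delta\}$, where $M=n4^n$. Run Algorithm 1 on the perturbed data. Its running time is polynomial in $L$ and the input length. With probability at least $1-2^{-n}$, its output is an exact local minimizer for the perturbed data. On the original data, $f_q(\hat\beta)\le f_q(\beta^0)+2\delta$.*

*Proof.* There are $n2^{n-1}$ pairs $(S,u)$, and each gives a tie with probability at most $2/M$. The perturbation changes $f_q$ by at most $\delta$ everywhere. Apply Theorem 3.2. ∎

**Remark 2.** Suppose the functions $g_i$ are independent, $\Pr\{g_i(\theta)=0\}=0$ for each fixed $\theta$, and the points $\theta_S$ are measurable. Conditioning on $(g_i)_{i\in S}$ shows that (3.1) is tie-free almost surely. Theorem 3.1 therefore gives exact local minimizers in the following problems, for independent observations with densities.

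- *Empirical value-at-risk.* Take $\theta=(w,t)$ with $w$ in the simplex and $t$ bounded below, $c=t$ and $g_i=\xi_i'w-t$.
- *Minimum volume ellipsoid.* Take $\theta=(\mathbf M,\mathbf m)$ in a compact convex set on which $\mathbf M$ is positive definite, $c=-\log\det\mathbf M$ and $g_i=\|\mathbf M\xi_i-\mathbf m\|-1$.

In case (b), the output for a tie-free problem violates all $k$ discarded constraints. This is the property that Campi and Garatti (2011) require of a constraint removal algorithm.

## 4. Properties of the local minimizers

In this section $\mathcal P=\mathbb R^p$ and $q\ge p+1$. We show why the guarantee $f_q(\hat\beta)\le f_q(\beta^0)$ is needed for robustness.

The count in part (a) below is due to Krivulin (1992). We include a proof under our hypotheses, using the sampling argument of Clarkson (1993) and Gärtner and Welzl (2001).

**Theorem 4.1.** *Suppose the design is in general position and the data are tie-free.*

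(a) *The function $f_q$ has exactly $\binom{k+p}{p}$ local minimizers.*

(b) *Mark any $m\le k$ observations. At most $\binom{k-m+p}{p}$ local minimizers trim all of them. This is at most a fraction $\exp\{-mp/(k+p)\}$ of the total.*

*Proof.* Part (a). Let $|S|\ge p+1$. Then $t_S>0$, since otherwise the exact fit to $p$ observations would pass through another one and create a tie.

A basic optimal dual solution of the Chebyshev problem gives a set $B\subseteq S$ with $|B|\le p+1$, signs $\epsilon_i$, and positive weights $\lambda_i$ summing to one, such that

$$
\sum_{i\in B}\lambda_i\epsilon_i r_i(\beta)=t_S\qquad\text{for all }\beta.
$$

The rows indexed by $B$ are linearly dependent, so $|B|=p+1$. If $\max_{i\in B}|r_i(\beta)|\le t_S$, the identity forces $\epsilon_ir_i(\beta)=t_S$ on $B$, and this determines $\beta$. Thus the Chebyshev problems for $S$ and $B$ have the same unique minimizer.

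By tie-freeness, $B$ is exactly the set of observations on the boundary of this fit. Consequently, a given set $B$ of size $p+1$ arises from $S$ if and only if $B\subseteq S\subseteq N(\theta_B)$.

Let $n_j$ be the number of sets $B$ of size $p+1$ with $|N(\theta_B)|=n-j$. Include each index in $S$ independently with probability $\pi$. Then

$$
\sum_jn_j\,\pi^{p+1}(1-\pi)^j=\Pr\{|S|\ge p+1\}=\sum_{j=0}^{n-p-1}\binom{j+p}{p}\pi^{p+1}(1-\pi)^j.
$$

The second equality partitions according to the position of the $(p+1)$st included index. Comparing coefficients gives $n_j=\binom{j+p}{p}$.

The sets counted by $n_k$ give distinct local minimizers, by Proposition 2.1(b). Conversely, let $\beta$ be a local minimizer and put $\theta=(\beta,f_q(\beta))$. For any $q$-subset $I$ of $N(\theta)$, the convex function $\max_{i\in I}|r_i|$ dominates $f_q$ and equals it at $\beta$. It is therefore minimized at $\beta$, so $\theta=\theta_I$. If $|N(\theta)|>q$, we could choose $I$ to omit a boundary observation, which would create a tie. Hence $|N(\theta)|=q$, and $\beta$ is counted by $n_k$.

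Part (b). A local minimizer that trims all marked observations is also a local minimizer for the other $n-m$ observations, with the same $q$. Apply (a) to those data. The ratio of the two counts is $\prod_{j=1}^p\{1-m/(k+j)\}$, which gives the stated bound. ∎

For example, the largest synthetic experiment of Bertsimas and Mazumder (2014) has $p=20$ and $k=m=4000$. Almost surely there are more than $10^{53}$ local minimizers, and at most one of them trims every corrupted observation.

### 4.1. Breakdown point of the refined estimator

By contrast, Algorithm 1 preserves the robustness of its start. The argument is that of Rousseeuw (1984).

**Corollary 2.** *Suppose the uncorrupted design is in general position and $m\le\min(n-q,q-p)$. If the initial estimator $\beta^0$ stays bounded over all replacements of $m$ observations, then so does the output $\hat\beta$ of Algorithm 1.*

*Proof.* At least $q$ observations are uncorrupted, so $f_q(\beta^0)$ stays bounded. Theorem 3.2(a) applies to every corrupted dataset, so $f_q(\hat\beta)$ stays bounded too. Among the $q$ smallest absolute residuals at $\hat\beta$, at least $q-m\ge p$ belong to uncorrupted observations. Their rows span $\mathbb R^p$, and there are finitely many choices of these rows. Hence $\hat\beta$ stays bounded. ∎

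## 5. Lower bounds

Throughout this section $\mathcal P=\mathbb R^p$. The designs in Theorems 5.1 and 5.3 have no intercept.

### 5.1. Sequential linear optimization

The iterates of (2.2) typically have several equal residuals, even for tie-free data, so a rule for selecting $O$ is needed. Consider the following rule: among tied observations, prefer those not trimmed in the previous iteration, and among these prefer the smallest index.

**Theorem 5.1.** *For every $p\ge2$, with $n=4p+1$ and $q=3p$, there are a design and a nonempty open set of responses with the following property. For each such response vector there is a start from which sequential linear optimization, with the above rule and zero tolerance, makes at least $2^{p-1}-1$ strictly improving iterations. Each of these iterations has a unique minimizer in (2.2).*

*Proof.* We make the method follow a path on the cube of Klee and Minty (1972).

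*The path.* With the convention $\beta_0=0$, define for $j\in[p]$

$$
s_{j,0}(\beta)=\beta_j-\beta_{j-1}/3,\qquad s_{j,1}(\beta)=1-\beta_j-\beta_{j-1}/3.
$$

For $\sigma\in\{0,1\}^p$, the functions $s_{j,\sigma_j}$ form an affine coordinate system. Let $v^\sigma\in[0,1]^p$ be the point where they all vanish. There each $s_{j,1-\sigma_j}$ lies in $[1/3,1]$. Substitution gives

$$
\beta_p=v^\sigma_p+\sum_j\lambda^\sigma_j\,s_{j,\sigma_j}(\beta),\qquad\lambda_j^\sigma=3^{j-p}(-1)^{\sigma_j+\dots+\sigma_p}.\tag{5.1}
$$

Start at $\sigma=(0,\dots,0,1)$, and repeatedly flip $\sigma_j$ for the least $j$ with $\lambda_j^\sigma<0$. By (5.1), each flip strictly lowers $v_p^\sigma$. It also lowers the integer $\sum_j2^{j-1}\mathbf 1\{\lambda_j^\sigma<0\}$ by one. This integer starts at $2^p-1$, so the first $2^{p-1}-1$ flips all have $j<p$. We use only these flips.

*The data.* Take $K\in(4,5)$ and offsets $0<\ell_{j,e}<h_{j,e}<\delta$, for $j\in[p]$ and $e\in\{0,1\}$. Define the observations through their residuals:

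$$
r_0=K+\beta_p,\qquad r^+_{j,e}=r_0+2(s_{j,e}-h_{j,e}),\qquad r^-_{j,e}=r_0-2(s_{j,e}-\ell_{j,e}).
$$

List the observations $r^+_{j,e}$ first, in increasing order of $j$. The design is fixed, and the responses range over an open set as $K$ and the offsets vary.

*The iterates.* Let $\sigma$ be a state on the path, and let $j^*$ be the index just flipped, if there is one. Define the point $w^\sigma$ by

$$
s_{j,\sigma_j}(w^\sigma)=\begin{cases}h_{j,\sigma_j},&\text{if }\lambda_j^\sigma<0\text{ or }j=j^*,\\ \ell_{j,\sigma_j},&\text{otherwise.}\end{cases}
$$

As $\delta\to0$, we have $w^\sigma\to v^\sigma$. So for small $\delta$ the following hold at each $w^\sigma$.

- All residuals are positive.
- The $p$ residuals $r^+_{j,1-\sigma_j}$ exceed $r_0$.
- For each $j$, exactly one of $r^\pm_{j,\sigma_j}$ equals $r_0$. Call this residual $\rho_j$.
- All remaining residuals are smaller than $r_0$.

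Since $k=p+1$, we get $f_q(w^\sigma)=r_0(w^\sigma)$. For small $\delta$ these values strictly decrease along the path.

Start the method at the first point $w^\sigma$. At each point, the rule forms $O$ from the $p$ largest residuals and $r^+_{j,\sigma_j}$, where $j$ is the next index to be flipped. It remains to show that the next point on the path uniquely minimizes $Q_O$.

*The subproblem.* Let $\sigma$ now denote the new state, reached by flipping $j^*$. Then $O$ consists of the $p$ residuals $r^+_{j,1-\sigma_j}$ and $\rho_{j^*}$. Also $\lambda^\sigma_{j^*}>0$. Put

$$
\nu_j=|\lambda^\sigma_j|/2\quad(j\ne j^*),\qquad\nu_{j^*}=-\lambda^\sigma_{j^*}/2,\qquad\nu_0=1-\sum_{j=1}^p\nu_j.
$$

We have $\nu_0\in(0,1)$, because $\sum_j|\lambda_j^\sigma|<3/2$ and $j^*<p$. By (5.1), the function $\nu_0r_0+\sum_j\nu_j\rho_j$ is constant. Its value is $r_0(w^\sigma)$.

Add the coefficients $\nu$ to the indicator vector of $O$, in the positions of $r_0,\rho_1,\dots,\rho_p$. The resulting vector $\omega$ is feasible in (2.1). Hence, for all $\beta$,

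$$
Q_O(\beta)\ge\sum_i\omega_ir_i(\beta)-\sum_{i\in O}r_i(\beta)=r_0(w^\sigma)=Q_O(w^\sigma).
$$

The weights of $r_0,\rho_1,\dots,\rho_p$ lie strictly between zero and one. Equality therefore requires these residuals to be nonnegative and equal, which forces $\beta=w^\sigma$. ∎

Almost all of these instances are tie-free. On those, Algorithm 1 reaches a local minimizer with at most $4p+1$ fits.

### 5.2. Tied responses

**Theorem 5.2.** *Unless P = NP, no polynomial-time algorithm finds a local minimizer of $f_q$ for all rational inputs $(\mathbf y,\mathbf X,q)$. This remains true if $\mathbf X$ has an intercept and is in general position, $\mathbf y\in\{-1,1\}^n$, and no bound on the objective value is required.*

*Proof.* Put $\mathbf a_i=y_i\mathbf x_i$, so that $|r_i(\beta)|=|1-\mathbf a_i'\beta|$. Call the instance *positive* if some $\beta^*$ has $\mathbf a_i'\beta^*>0$ for at least $q$ indices. If the instance is not positive, then $f_q\ge1$ everywhere.

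*In a positive instance, every local minimizer has $f_q<1$.* There are three cases to exclude.

- If $f_q(\beta)>1$, then $f_q((1-\epsilon)\beta)\le\epsilon+(1-\epsilon)f_q(\beta)<f_q(\beta)$ for $0<\epsilon<1$.
- If $\beta=0$, then $f_q(\epsilon\beta^*)<1=f_q(0)$ for small $\epsilon>0$.
- If $\beta\ne0$ and $f_q(\beta)=1$, then $0\le\mathbf a_i'\beta\le2$ for $q$ indices. By general position, the vectors $\mathbf a_i$ orthogonal to $\beta$ are linearly independent. Choose $\mathbf d$ with $\mathbf a_i'\mathbf d=1$ for all of them. At $(1-\epsilon)\beta+\epsilon^2\mathbf d$, all $q$ inner products lie in $(0,2)$ for small $\epsilon>0$, so $f_q<1$ there.

Thus any local minimizer decides whether the instance is positive.

*Deciding positivity is NP-hard.* This is a form of the densest hemisphere problem [Johnson and Preparata (1978)]. We give a version of the usual covering reduction [cf. Höffgen, Simon and Van Horn (1995)] that ensures general position.

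Given a graph on $[m]$ and an integer $0\le\kappa<m$, form the following labelled points in $\mathbb R^m$:

- one copy of each unit vector $\mathbf e_j$, with response $-1$;
- $\kappa+1$ copies of each point $\pm\mathbf e_j/5$, with response $-1$;
- $\kappa+1$ copies of $(\mathbf e_i+\mathbf e_j)/3$ for each edge $ij$, with response $+1$.

Add $\eta(l,l^2,\dots,l^m)$ to the $l$th point, and prepend a one to form $\mathbf x_l$. Set $p=m+1$ and $q=n-\kappa$.

Each $p\times p$ minor of $\mathbf X$ is a polynomial in $\eta$. Its leading coefficient is a nonzero Vandermonde determinant, and its coefficients have polynomial bit length. By Cauchy's root bound, we can choose $\eta>0$ of polynomial bit length below all positive roots of all these minors. We also take $\eta$ so small that every point moves by at most $1/50$ in $\ell_1$ norm.

Write $\beta=(\alpha,\gamma)$, where $\alpha$ is the intercept. If the graph has a vertex cover of size at most $\kappa$, take $\alpha=-1$ and let $\gamma$ be four times its indicator vector. Before perturbation, every point other than the unit vectors of the cover has $\mathbf a_l'\beta\ge1/5$. The perturbation changes this by at most $4/50$, so the instance is positive.

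Conversely, suppose $\mathbf a_l'\beta>0$ for all but at most $\kappa$ points. The inequality then holds for some copy of each repeated point. The points $\pm\mathbf e_j/5$ give

$$
\alpha+(1/5-1/50)\|\gamma\|_\infty<0.
$$

We may therefore rescale so that $\alpha=-1$ and $\|\gamma\|_\infty<50/9$. The perturbation then changes each fitted value by less than $1/9$.

For each edge $ij$ we obtain $(\gamma_i+\gamma_j)/3>8/9$. So one endpoint, say $i$, has $\gamma_i>4/3$. The fitted value at the perturbed $\mathbf e_i$ is positive, and this point is one of the at most $\kappa$ exceptions. The exceptional unit vectors therefore form a vertex cover. Since vertex cover is NP-hard, the theorem follows. ∎

### 5.3. Optimality under exchanges

Call a $q$-subset $I$ *exchange-optimal* if $t_J\ge t_I$ for every $q$-subset $J$ with $|J\setminus I|=1$.

PLS is the class of local search problems introduced by Johnson, Papadimitriou and Yannakakis (1988). Schäffer and Yannakakis (1991) proved the following problem PLS-complete: given a graph with positive integer edge weights, find a cut whose weight cannot be increased by moving one vertex.

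**Theorem 5.3.** *Given rational data and a $q$-subset $I_0$, finding an exchange-optimal $I$ with $t_I\le t_{I_0}$ is PLS-complete. The reduction remains valid under any perturbation that changes each response by less than $1/2$.*

*Proof.* The problem is in PLS because $t_I$ is computable in polynomial time and each subset has at most $n^2$ neighbors.

Take a graph on $[m]$ with edge weights $w_e$ of total $W\ge1$. For $\zeta\in\{-1,1\}^m$, the weight of the uncut edges is

$$
U(\zeta)=\sum_{e=ij}w_e|\zeta_i+\zeta_j|/2.
$$

Let $\beta=(z,\gamma)$ have one coordinate $z_j$ per vertex and one coordinate $\gamma_e$ per edge. Create observations with residuals

$$
6W+\sum_ew_e\gamma_e+3W\varphi(\beta),
$$

where $\varphi$ runs through the following affine functions:

- $m+1$ copies each of $0$, of $\pm z_j-1$, and of $\pm(z_i+z_j)/2-\gamma_e$ for $e=ij$;
- one copy each of $1-z_j$ and $1+z_j$.

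Set $q=n-m$. Every $q$-subset $I$ retains a copy of each repeated function. Let $\tau\ge0$ be the largest retained value of $\varphi(\beta)$. Then $\gamma_e\ge|z_i+z_j|/2-\tau$ for every edge.

If $I$ retains both $1-z_j$ and $1+z_j$ for some $j$, then $\tau\ge1$. The largest retained residual is at least $6W-W\tau+3W\tau$. Hence $t_I\ge8W$.

Otherwise $I$ omits exactly one member of each of the $m$ pairs. It retains the functions $1-\zeta_jz_j$ for some $\zeta\in\{-1,1\}^m$. Then $|z_j-\zeta_j|\le\tau$, so $\sum_ew_e\gamma_e\ge U(\zeta)-2W\tau$. It follows that $t_I\ge6W+U(\zeta)$. Equality is attained at $z=\zeta$ and $\gamma_e=|\zeta_i+\zeta_j|/2$, where all retained values of $\varphi$ lie in $[-2,0]$. Thus

$$
t_I=6W+U(\zeta)\le7W.
$$

Choose $I_0$ of the second kind. Any solution $I$ is then of the second kind too. Flipping one $\zeta_j$ is a single exchange, so the cut $\zeta$ is locally optimal.

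All the strict comparisons used here have gaps of at least one. A perturbation as in the statement changes each $t_I$ by less than $1/2$, and so preserves them. ∎

## 6. Conclusions

1. Any LQS fit can be refined to an exact stationary point with at most $n$ Chebyshev fits, without increasing the objective value. For every design and almost all responses, the result is a local minimizer. Any optimality gap already certified for the initial fit, for example by mixed integer optimization, remains valid.

2. The argument uses only convexity and the counting constraint. Under the assumptions of Section 3 it also covers empirical value-at-risk, minimum volume ellipsoids and a single equally weighted sample chance constraint.

3. Sequential linear optimization can need exponentially many iterations. Finding a local minimizer is NP-hard with tied responses, and refinement to exchange-optimality is PLS-complete.

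We leave open the cases of unequal observation weights and of two or more quantile constraints.
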